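\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\Dep}{Dep}
\DeclareMathOperator{\score}{score}

\title{Greedy Causal Structure Learning with Unknown Intervention Targets,\\ Latent Confounders and Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn causal structure from observational and interventional data when the targets are unknown, some variables are unmeasured, and the samples are subject to selection. Gene knockout screens have all three features. For fully observed DAGs, greedy search is consistent because every independence map can be reduced to the true graph by edge reversals and deletions. We prove a theorem of this kind for DAGs with arbitrary latent and selection variables. The search runs over ancestral graphs, not necessarily maximal, in which each missing edge is certified by one test. From any such graph, linearly many moves at single nodes, followed by edge deletions, lead to the true graph through graphs of the same kind. Under interventional faithfulness, this gives a nonparametric greedy algorithm that recovers the interventional Markov equivalence class and the effective intervention targets from every starting point. As for DAGs, the worst-case running time is exponential. We also locate a limit of ordering-based methods. In linear models with both feedback and confounding, learning the equivalence class can take exponentially many independence and invariance tests, even with bounded degree and a known causal order, and deciding Markov equivalence is coNP-complete.
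\end{abstract}

\section{INTRODUCTION}

Experiments are the main source of causal knowledge, but the experimenter does not always know what an experiment has changed. A CRISPR guide, for example, may disrupt genes other than the intended one. Squires, Wang and Uhler (2020) showed that such off-target effects can be learned together with the causal graph. Their algorithm, UT-IGSP, searches greedily over orderings of the variables to minimize the number of edges plus the number of targets. It needs no parametric model, and under a faithfulness assumption it is consistent from every starting point.

This guarantee assumes that all common causes are measured and that the sample is unselected. In a knockout screen, protein levels and cell states go unmeasured, and only surviving cells are sequenced. An algorithm that ignores this can report a latent confounder as an off-target effect (Example~\ref{ex:confounder}). Squires et al.\ pose the extension to latent confounding as a problem for future work.

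Several methods allow for hidden variables. FCI (Spirtes et al., 2000; Zhang, 2008) and its versions for unknown targets (Mooij et al., 2020; Jaber et al., 2020) are consistent. They search through conditioning sets separately for each pair of variables. Greedy methods instead maintain one global hypothesis and improve it locally, and their consistency has been harder to establish. For DAGs it rests on the theorem of Chickering (2002), formerly Meek's conjecture, which connects the true graph to each of its independence maps by local changes. Zhang and Spirtes (2005) asked for an extension to latent variables. Bernstein et al.\ (2020) proposed a greedy search over partial orders, conjectured that it is consistent, and asked for an ordering-based method that also handles selection bias. In this paper we identify a search space in which the required transformation theorem holds with latent confounders, selection bias and unknown targets together.

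We make three contributions.
\begin{itemize}
\item We prove the transformation theorem for every DAG with latent and selection variables (Theorem~\ref{thm:path}). The transformation never adds an edge, has length linear in the size of the starting graph, and acts only at nodes that are initially oriented incorrectly.
\item We derive a greedy algorithm that, under interventional faithfulness, recovers the interventional Markov equivalence class and the effective targets from every starting point (Theorem~\ref{thm:consistent}). A variant that allows small increases of the score makes at most $3r$ mistakes on adjacencies and targets if at most $r$ tests are wrong at each ordering (Theorem~\ref{thm:robust}).
\item We show that under d-separation with both feedback and confounding, the true ordering and polynomially many tests no longer determine the equivalence class, and that Markov equivalence is coNP-complete. Both statements hold for bounded degree (Theorem~\ref{thm:hard}).
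\end{itemize}

\section{PRELIMINARIES AND RELATED WORK}

\subsection{Causal DAG models with hidden variables}

Let $\cD$ be a directed acyclic graph (DAG) on $[p]\cup L\cup S$. The nodes in $[p]=\{1,\dots,p\}$ are observed, those in $L$ are latent, and those in $S$ are selection indicators. The joint distribution factorizes according to $\cD$. We see the law of $X_{[p]}$ conditional on all selection indicators being $1$, and denote its density by $f^{\rm obs}$.

For a set $W$ of nodes, $\an(W)$ consists of $W$ and its ancestors. We use d-separation in the following form (Lauritzen, 1996). The \emph{moral graph} on an ancestral set turns each of its nodes, together with that node's parents, into an undirected clique. Two nodes $u,v$ are d-separated by $W$ if $W$ separates them in the moral graph on $\an(\{u,v\}\cup W)$.

The d-separations among the observed nodes given $S$ are represented by a \emph{maximal ancestral graph} (MAG), whose edges are directed, bidirected or undirected (Richardson and Spirtes, 2002). Each end of an edge carries a \emph{mark}, which is a tail or an arrowhead. Supplementary Material~\ref{app:mag} states the facts about MAGs that we use.

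\subsection{Interventions}

There are $K\ge0$ experiments. Experiment $k$ replaces the conditional distributions of the nodes in an unknown set $I^k$, without giving them new parents. The targets need not be observed. The resulting density of $X_{[p]}$ after selection is $f^k$. We assume that $f^{\rm obs},f^1,\dots,f^K$ are positive on a common domain.

Form a DAG $\cD^\cI$ by adding, for each $k$, a source $\zeta_k$ with edges into $I^k$. Put $Z=\{\zeta_1,\dots,\zeta_K\}$ and $V=[p]\cup Z$. We also add to $S$ one formal node whose parents are $Z$. This makes the intervention nodes pairwise inseparable, as in joint causal inference (Mooij et al., 2020), and does not affect the testable statements defined next. From now on, ancestors are taken in $\cD^\cI$. For distinct $u,v\in V$ and $C\subseteq V\setminus\{u,v\}$, we write
\[
u\perp v\mid C\qquad\text{if $C\cup S$ d-separates $u$ and $v$ in $\cD^\cI$.}
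\]
Two kinds of statements are \emph{testable}. For $i,j\in[p]$ and $C\subseteq[p]$,
\begin{align}
i\perp j\mid C\cup Z\quad&\Longrightarrow\quad X_i\text{ and }X_j\text{ are independent given }X_C\text{ under }f^{\rm obs},\label{eq:ci}\\
\zeta_k\perp i\mid C\cup (Z\setminus\{\zeta_k\})\quad&\Longrightarrow\quad f^k(x_i\mid x_C)=f^{\rm obs}(x_i\mid x_C).\label{eq:inv}
\end{align}
Both implications are instances of the Markov property. For the second, treat $\zeta_k$ as a random indicator of experiment $k$ and hold the other added nodes constant. The right-hand sides are the independence and invariance tests used by UT-IGSP.

\subsection{Causal structure discovery algorithms}

A graph is an \emph{independence map} (I-MAP) if all of its separations are true. GES (Chickering, 2002), GSP (Solus et al., 2021) and UT-IGSP descend through DAG I-MAPs. For MAGs without undirected edges, Zhang and Spirtes (2005) and Tian (2005) showed that \emph{equivalent} graphs are connected by single mark changes. Greedy searches over MAGs (Claassen and Bucur, 2022; Hu and Evans, 2024) also need a statement about non-equivalent graphs, which Hu and Evans adopt as a conjecture. GFCI (Ogarrio et al., 2016) obtains consistency by following a greedy DAG search with an FCI phase. Mokhtarian et al.\ (2023) characterize the global optima of a score on elimination orders. Dong et al.\ (2025) prove consistency of a greedy search for a class of linear latent factor models.

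The closest work is that of Bernstein et al.\ (2020), from whom we take the idea of testing each pair given its predecessors in a partial order. They then convert the result into a maximal minimal I-MAP, and their algorithm GSPo moves by mark changes that preserve Markov equivalence. We require neither maximality nor equivalence of successive graphs.

\section{IDENTIFIABILITY WITH UNKNOWN TARGETS AND HIDDEN VARIABLES}

We first specify what an algorithm should recover. This section adapts known facts to our setting; Jaber et al.\ (2020) give a related characterization.

\subsection{Preliminaries}

Parts (a) and (b) of the next lemma are forms of the upward and downward stability of Sadeghi (2017). See also Tian et al.\ (1998).

\begin{lem}\label{lem:sep}
Suppose that $u\perp v\mid C$.
\begin{enumerate}
\item[(a)] If $w\in V\setminus\{u,v\}$ lies in $\an(C\cup\{u,v\}\cup S)$, then $u\perp v\mid C\cup\{w\}$.
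\item[(b)] If $C'\subseteq C$ and no node of $C\setminus C'$ lies in $\an(C'\cup\{u,v\}\cup S)$, then $u\perp v\mid C'$.
\item[(c)] We have $u\perp v\mid C^*(u,v)$, where $C^*(u,v)=(V\cap\an(\{u,v\}\cup S))\setminus\{u,v\}$.
\item[(d)] Every directed path from $u$ to $v$ in $\cD^\cI$ has an interior node in $C\cup S$.
\end{enumerate}
\end{lem}

\begin{proof}
In (a), the moral graph is unchanged and the separator grows. In (b), the new moral graph is a subgraph of the old one and contains no node of $C\setminus C'$. For (c), apply (b) with $C'=C\cap C^*(u,v)$, and then apply (a) repeatedly. For (d), the directed path lies in the moral graph.
\end{proof}

\subsection{Main results}

Let $E^*$ be the set of pairs in $V$ that no $C$ separates. The true MAG $\cG^*$ has adjacencies $E^*$, and its edge between $u$ and $v$ has a tail at $u$ exactly when $u\in\an(\{v\}\cup S)$. Put $B^*=V\cap\an(S)$, and note that $Z\subseteq B^*$.

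The \emph{effective targets} of experiment $k$ are the neighbors of $\zeta_k$ in $\cG^*$ that lie in $[p]$. They include $I^k\cap[p]$, and they equal $I^k$ when $\cD$ has no hidden nodes. With hidden nodes they may include other variables, such as an observed child of a latent target. Two models are \emph{$\cI$-Markov equivalent} if the same testable separations hold in both.

\begin{prop}\label{prop:id}
Two models are $\cI$-Markov equivalent if and only if their MAGs are Markov equivalent. The class is determined by $E^*$ together with any one separating set for each pair outside $E^*$.
\end{prop}

\begin{proof}
Suppose that two MAGs have the same adjacencies and a common separating set for each nonadjacent pair. By Fact~2 of Supplementary Material~\ref{app:mag}, they agree on colliders in unshielded triples and on common discriminating paths, so they are Markov equivalent. This proves the second claim. The separations in Lemma~\ref{lem:sep}(c) are testable, since $Z\subseteq B^*$. Hence the MAGs of $\cI$-Markov equivalent models satisfy the hypothesis just used. The converse follows from Fact~1.
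\end{proof}

\begin{example}[A confounder mistaken for an off-target effect]\label{ex:confounder}
Let $\cD$ be $1\leftarrow\ell\to2\leftarrow3$ with $\ell$ latent, and let $I^1=\{1\}$. Then $\cG^*$ is $\zeta_1\to1\leftrightarrow2\leftarrow3$. No DAG on this skeleton has colliders at both $1$ and $2$, so every permutation yields a false edge or a false target. The permutation $(1,3,2)$ yields $1\to2\leftarrow3$ with targets $\{1,2\}$.
\end{example}

\section{ALGORITHM AND ITS CONSISTENCY}

By Proposition~\ref{prop:id}, it suffices to find one separating set for each separable pair. The true ancestral order supplies all of them at once. We now show that local moves can find an order with this property.

\subsection{Preliminaries}

\begin{defn}
A \emph{candidate} $H$ consists of a \emph{base} $B$, with $Z\subseteq B\subseteq V$, and a graph on $V$ with at most one edge per pair. Nodes outside $B$ are \emph{free}. We require the following.
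\begin{enumerate}
\item The nodes of $Z$ are pairwise adjacent. Edges within $B$ are undirected, and edges between $B$ and free nodes point away from $B$.
\item Edges between free nodes are directed or bidirected. There is no directed cycle, and no directed path joins the two ends of a bidirected edge.
\end{enumerate}
\end{defn}

For free nodes, write $u\le_H v$ if $u=v$ or $H$ has a directed path from $u$ to $v$. This is a partial order, and the notation always implies that both nodes are free. Define
\[
A_H(u,v)=B\cup\{w: w\le_H u\text{ or }w\le_H v\},\qquad C_H(u,v)=A_H(u,v)\setminus\{u,v\}.
\]
Thus the base is always conditioned on, and $u,v\in A_H(u,v)$.

\begin{defn}
Let $\Dep(H)$ be the set of pairs $\{u,v\}$ for which $u\perp v\mid C_H(u,v)$ fails. A candidate is a \emph{pairwise I-MAP} if every pair in $\Dep(H)$ is adjacent in $H$.
\end{defn}

Checking this property takes one testable statement per missing edge. We always have $E^*\subseteq\Dep(H)$. Every complete candidate is a pairwise I-MAP. So is the minimal I-MAP of $\perp$ for any permutation that begins with $Z$ (Pearl, 1988), with base $Z$ and the edges within $Z$ made undirected. Indeed, $C_H(u,v)$ then contains the parents of the later node and consists of predecessors of that node. In particular, the search can start from the permutation returned by UT-IGSP.

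\begin{defn}
A \emph{move at $u$} is one of the following operations.
\begin{enumerate}
\item[(M1)] For free $u,v$, replace $u\leftrightarrow v$ by $u\to v$ or conversely, provided that the result is a candidate.
\item[(M2)] If $u$ is free and has no free parent, add $u$ to the base and turn all marks at $u$ into tails.
\item[(M3)] If $u\in B\setminus Z$, remove $u$ from the base and direct its undirected edges into $u$.
\end{enumerate}
\end{defn}

A move at $u$ preserves adjacencies and changes marks only at $u$. Moves (M2) and (M3) always produce candidates, and they leave the order on the other free nodes unchanged.

\subsection{Main results}

Let $I^k_H$ be the set of neighbors of $\zeta_k$ in $H$ that lie in $[p]$. We use the score of UT-IGSP,
\[
\score(H)=\#\{\text{edges of $H$ within }[p]\}+\sum_{k=1}^K|I_H^k|.
\]
Call a node $u$ \emph{correct} in $H$ if two conditions hold: $u\in B$ exactly when $u\in B^*$, and for each neighbor $v$, the edge between $u$ and $v$ has a tail at $u$ exactly when $u\in\an(\{v\}\cup S)$.

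\begin{thm}[Transformation theorem]\label{thm:path}
Let $\cD$ be any DAG with latent and selection nodes, let the targets be arbitrary, and let $H$ be a pairwise I-MAP. There is a sequence of moves $H=H_0,H_1,\dots,H_m$ with the following properties.
\begin{enumerate}
\item[(i)] $\Dep(H_0)\supseteq\Dep(H_1)\supseteq\dots\supseteq\Dep(H_m)=E^*$. In particular, every $H_j$ is a pairwise I-MAP.
\item[(ii)] $H_m$ has base $B^*$ and contains $\cG^*$ as a subgraph. Deleting its other edges, in any order, produces only pairwise I-MAPs.
\item[(iii)] There are no moves at nodes that are correct in $H$, and at most $2\deg_H(u)+2$ moves at any other node $u$. Hence $m\le4\score(H)+2p$.
\end{enumerate}
\end{thm}

The proof first makes a node precede all of its true descendants, even if this creates some wrong arrows out of it. Once that is done, the wrong arrows can be withdrawn safely. The difficulty is that changing one arrow also affects the predecessors of its tail, so the moves have to be scheduled with care.

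\begin{proof}
For distinct $u,v\in V$, write $u\prec v$ if $u\in\an(v)$. We use the following terms for the current candidate, which we again call $H$.
\begin{itemize}
\item An edge $u\to v$ between free nodes is \emph{right} if $u\prec v$, and \emph{wrong} otherwise. It is a \emph{cover} if $H$ has no other directed path from $u$ to $v$.
\item A node $u\in V$ is \emph{clear} if $u\notin\an(B\cup S)$. A directed path of $\cD^\cI$ that starts at a clear node avoids $B\cup S$, and all its nodes in $V$ are clear and free.
\item A node $u$ is \emph{saturated} if it is clear and $u<_H d$ whenever $u\prec d$.
\end{itemize}
We begin with two claims that hold in every pairwise I-MAP.

\medskip\noindent
\textbf{Claim 1.} \emph{If $u$ is saturated and $u\prec d$, then $H$ has a directed path of right edges from $u$ to $d$.}

We use induction on $d$ along a topological order of $\cD^\cI$. Take a directed path from $u$ to $d$ in $\cD^\cI$, and let $z$ be its last node with $z<_H d$. Such a node exists because $u<_H d$. We have $A_H(z,d)=B\cup\{w:w\le_H d\}$, so the segment from $z$ to $d$ has no interior node in $A_H(z,d)\cup S$. By Lemma~\ref{lem:sep}(d), $\{z,d\}\in\Dep(H)$. Thus $z$ and $d$ are adjacent. Their edge must be $z\to d$, and it is right. If $z\ne u$, apply the induction hypothesis to $z$.

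\medskip\noindent
\textbf{Claim 2.} \emph{If $u\notin B^*$ is free and unsaturated, then $u$ has a neighbor $d$ with $u\prec d$ whose edge has an arrowhead at $u$.}

There is a node $d$ with $u\prec d$ for which $u<_H d$ fails. If $u$ is clear, this is the definition of being unsaturated. Otherwise $u$ is a proper ancestor of a node of $B$, and we take that node. Choose a directed path from $u$ to $d$ in $\cD^\cI$, and replace $d$ by the first node of this kind on the path. Every interior node $z\in V$ then satisfies $u<_H z$. Hence $z$ is free, $z\not\le_H u$ and $z\not\le_H d$, so $z\notin A_H(u,d)$. The path avoids $S$ because $u\notin B^*$. By Lemma~\ref{lem:sep}(d), $u$ and $d$ are adjacent. Their edge is not $u\to d$, and $u$ is free, so the mark at $u$ is an arrowhead.

\medskip
We now repeatedly apply the first of three rules that is applicable. For each rule we check that it is a move, that saturated nodes stay saturated, and that no pair enters $\Dep$. The last property keeps the candidate a pairwise I-MAP, so the claims remain available. We write $H'$ for the new candidate. For an arbitrary fixed pair of nodes, we write $A$ and $A'$ for its sets $A_H$ and $A_{H'}$.

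Two of the rules use the following observation:
\begin{equation}\label{eq:drop}
\text{if $w$ is saturated in $H'$ and $w\notin A'$, then $w\notin\an(A'\cup S)$.}
\end{equation}
Otherwise, since $w$ is clear, we would have $w\prec z$ for some free $z\in A'$. Saturation would give $w<_{H'}z$, and hence $w\in A'$.

\medskip\noindent
\textbf{Rule 1.} \emph{If there is a wrong cover $u\to v$ such that every $w\le_H u$ is saturated, replace it by $u\leftrightarrow v$.}

The order can only shrink, and $u,v$ become incomparable because the edge was a cover. So $H'$ is a candidate. No right edge is lost, so saturation is preserved by Claim~1. We have $A'\subseteq A$. Every $w\in A\setminus A'$ satisfies $w\le_H u$, and is therefore saturated in $H'$. By \eqref{eq:drop} and Lemma~\ref{lem:sep}(b), a separated pair stays separated.

\medskip\noindent
\textbf{Rule 2.} \emph{Otherwise, if some free node is unsaturated, choose a $\le_H$-minimal such node $u$ and make the move at $u$ described below.}

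Every $w<_H u$ is saturated. A longest directed path in $H$ from $w$ to $u$ consists of covers, and these are right because Rule~1 does not apply. Therefore
\begin{equation}\label{eq:below}
w<_H u\quad\Longrightarrow\quad w\text{ is saturated and }w\prec u.
\end{equation}

\emph{Case 2a: $u$ is not clear.} By \eqref{eq:below}, a free parent of $u$ would be a clear ancestor of $u$, which is impossible. So we can add $u$ to the base by (M2). This changes neither $\an(B\cup S)$ nor the order among clear nodes, so saturation is preserved. We have $A'=A\cup\{u\}$ with $u\in\an(B\cup S)\subseteq\an(A\cup S)$. By Lemma~\ref{lem:sep}(a), a separated pair stays separated.

\emph{Case 2b: $u$ is clear.} Let $Y$ be the set of neighbors $y$ of $u$ whose edge has an arrowhead at $u$ and for which some node $d$ satisfies $u\prec d\le_H y$. This set is nonempty by Claim~2, since the descendants of $u$ in $V$ are free. No $y\in Y$ satisfies $y\le_H u$, because \eqref{eq:below} would then give $d\prec u$, contradicting $u\prec d$. Hence $u\leftrightarrow y$ for all $y\in Y$. Choose a $\le_H$-maximal $y\in Y$, with a corresponding node $d$, and replace $u\leftrightarrow y$ by $u\to y$.

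This creates no directed cycle. Each new relation has the form $w<_{H'}y'$ with $w\le_H u$ and $y\le_H y'$. If $w\ne u$, then $w$ is saturated and $w\prec u\prec d$ by \eqref{eq:below}, so $w<_H d\le_H y'$ already held. Thus only relations $u<_{H'}y'$ are new. A bidirected edge $u\leftrightarrow y'$ with $y<_H y'$ would put $y'$ in $Y$, contrary to the choice of $y$. Hence $H'$ is a candidate.

Saturation is preserved because the order grows. If $A'\ne A$, then $A'=A\cup\{u\}$ and $y\in A$. In that case $d\in A$, so $u\in\an(A)$, and Lemma~\ref{lem:sep}(a) applies.

\medskip
If neither rule applies, then all free nodes are saturated and all covers are right. It follows that
\begin{equation}\label{eq:done}
B^*\subseteq B,\qquad\text{and $<_H$ coincides with $\prec$ on the free nodes.}
\end{equation}

\noindent
\textbf{Rule 3.} \emph{Otherwise, if $B\ne B^*$, choose a $\prec$-maximal $u\in B\setminus B^*$ and remove it from the base by (M3).}

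The node $u$ is not an ancestor of $S$, of $B^*$, or of any other node in $B\setminus B^*$. So it is clear in $H'$. Suppose that $u\prec d$, and let $z$ be the first node of $V$ after $u$ on a directed path from $u$ to $d$ in $\cD^\cI$. The nodes between $u$ and $z$ are latent, so $\{u,z\}\in E^*$ by Lemma~\ref{lem:sep}(d). Since $z$ is free, both $H$ and $H'$ contain $u\to z$. By \eqref{eq:done}, $z\le_H d$. Thus $u$ is saturated in $H'$, and the other free nodes remain saturated. The set $A'$ is either $A$ or $A\setminus\{u\}$. By \eqref{eq:drop} and Lemma~\ref{lem:sep}(b), a separated pair stays separated.

\medskip\noindent
\textbf{Counting the moves.} Fix a node $u$. While $u$ is free and unsaturated, it undergoes at most $\deg_H(u)$ moves of Case~2b, since each turns an arrowhead at $u$ into a tail. It enters the base at most once and leaves it at most once, because it is saturated on leaving. Once saturated it stays saturated, and only Rule~1 can act at it. Each such move turns a tail at $u$ into an arrowhead, so there are at most $\deg_H(u)$ of them. In particular, the process stops.

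A node that is initially correct and in the base belongs to $B^*$, so it is never moved. This includes all of $Z$. A node that is initially correct and free is saturated by Claim~2 and has no wrong outgoing edge, so it is never moved either. This proves (iii).

\medskip\noindent
\textbf{The final graph.} When no rule applies, \eqref{eq:done} holds with $B=B^*$, so every node is correct. Since $H_m$ has all the adjacencies in $E^*$, it contains $\cG^*$. If $u\prec v$ for free nodes $u,v$, then by Lemma~\ref{lem:sep}(d) the consecutive nodes of $V$ on a directed path from $u$ to $v$ in $\cD^\cI$ form a directed path in $\cG^*$. Hence every graph $H''$ between $\cG^*$ and $H_m$, with base $B^*$, has the order $\prec$ on its free nodes. For such a graph $C_{H''}(u,v)=C^*(u,v)$ for all pairs, and Lemma~\ref{lem:sep}(c) gives $\Dep(H'')=E^*$. This proves (ii) and completes the proof of (i).
\end{proof}

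\begin{remark}[Relation to Meek's conjecture]
Without interventions or selection, and starting from an empty base, the proof uses only (M1). By Fact~4 of Supplementary Material~\ref{app:mag}, we obtain the following statement. Let $G$ and $H$ be MAGs without undirected edges, where $H$ has $e$ edges and is an I-MAP of $G$. Then at most $4e$ single mark changes, followed by edge deletions, turn $H$ into $G$ through ancestral graphs that are all I-MAPs of $G$. The intermediate graphs need not be maximal and, unlike in Chickering's theorem, their models need not be nested. We therefore make no claim about the conjectures of Bernstein et al.\ (2020) and Hu and Evans (2024), which concern paths through maximal graphs.
\end{remark}

The rules in the proof refer to the unknown graph, but an algorithm only needs to know that the path exists. This leads to Algorithm~\ref{alg:main}. Its consistency requires the analogue of the faithfulness assumption used for UT-IGSP.

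\begin{algorithm}[t]
\caption{Unknown-target greedy ancestral search}\label{alg:main}
\textbf{Input:} The tests in \eqref{eq:ci} and \eqref{eq:inv}, and any pairwise I-MAP $H$.\\
\textbf{Output:} The effective targets and the $\cI$-Markov equivalence class.
\begin{enumerate}
\item Search from $H$, using only moves that lead to pairwise I-MAPs, for a candidate with an edge whose deletion gives a pairwise I-MAP.
\item If one is found, delete that edge, call the result $H$, and return to Step~1.
\item Return $I_H^1,\dots,I_H^K$ and the class determined by the adjacencies of $H$ and the separating sets $C_H(u,v)$.
\end{enumerate}
\end{algorithm}

\begin{assumption}[$\cI$-faithfulness]\label{ass:faith}
The converses of \eqref{eq:ci} and \eqref{eq:inv} hold.
\end{assumption}

\begin{thm}\label{thm:consistent}
Let the data come from a DAG with arbitrary latent nodes, selection nodes and unknown targets. Under Assumption~\ref{ass:faith} and with exact tests, Algorithm~\ref{alg:main} returns the effective targets and the true $\cI$-Markov equivalence class. This holds for every starting pairwise I-MAP and every choice of deletions, even if Step~1 considers only sequences of at most $4\score(H)+2p$ moves.
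\end{thm}

\begin{proof}
By Assumption~\ref{ass:faith}, the tests decide correctly whether a candidate is a pairwise I-MAP. Each deletion lowers the score, so the algorithm stops. The final $H$ has all the adjacencies in $E^*$. If it had another one, Theorem~\ref{thm:path} would provide a deletion within the stated number of moves. So its adjacencies are exactly $E^*$, and $C_H(u,v)$ separates each remaining pair. Proposition~\ref{prop:id} completes the proof.
\end{proof}

For fixed $p$ and $K$ there are finitely many tests, so consistent tests give a consistent estimator. Step~3 can be carried out by the orientation rules of Zhang (2008), with no further tests. In Example~\ref{ex:confounder}, starting from $(1,3,2)$, one move replaces $1\to2$ by $1\leftrightarrow2$. The false target $2$ can then be deleted, because $\zeta_1\perp2\mid\{3\}$.

\begin{remark}[Running time]
Each candidate admits at most $2\score(H)+p$ moves, and Step~1 only reorients the current skeleton and changes the base. If $H$ has $q$ incorrect nodes, each of degree at most $\Delta$, then all false edges become deletable within $q(2\Delta+2)$ moves. Still, as with UT-IGSP, the search may visit exponentially many graphs. Exponentially many tests are needed in the worst case by any algorithm. For $T\subseteq\{3,\dots,p\}$, order the nodes as $T$, then $1,2$, then the rest, and include every forward edge except $1\to2$. The only separation in this DAG is $1\perp2\mid T$.
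\end{remark}

Squires et al.\ (2020) emphasize that one wrong test can cut off the path to the true graph. Part (i) of Theorem~\ref{thm:path} gives a way to control this effect. A complete candidate is just a base together with a partial order on the free nodes, and its moves do not depend on any test. Let $\widehat\Dep(H)$ consist of the pairs within $Z$ and the pairs for which the test of $u\perp v\mid C_H(u,v)$ rejects. The \emph{search with slack $2r$} starts at any complete candidate $H$ and moves through complete candidates $H'$ satisfying
\[
|\widehat\Dep(H')|\le|\widehat\Dep(H)|+2r.
\]
It restarts from $H'$ whenever $|\widehat\Dep(H')|<|\widehat\Dep(H)|$. If no such $H'$ is reachable, it returns $\widehat\Dep(H)$.

\begin{thm}\label{thm:robust}
Suppose that $\widehat\Dep(H)$ and $\Dep(H)$ differ in at most $r$ pairs for every complete candidate $H$. Then the output of the search with slack $2r$ differs from $E^*$ in at most $3r$ pairs. It equals $E^*$ if every wrong test is a false acceptance for a pair outside $E^*$.
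\end{thm}

\begin{proof}
Let $H$ be the final candidate, let $\hat E=\widehat\Dep(H)$, and take the path of Theorem~\ref{thm:path}. Along this path,
\[
|\widehat\Dep(H_j)|\le|\Dep(H_j)|+r\le|\Dep(H)|+r\le|\hat E|+2r.
\]
So $H_m$ is reachable, and $|\hat E|\le|\widehat\Dep(H_m)|\le|E^*|+r$. Since $E^*\subseteq\Dep(H)$, we also have $|E^*\setminus\hat E|\le r$. The symmetric difference therefore has size
\[
|\hat E|-|E^*|+2|E^*\setminus\hat E|\le3r.
\]
Under the additional hypothesis, $\widehat\Dep(H_m)=E^*\subseteq\hat E$. Then $|\hat E|\le|\widehat\Dep(H_m)|$ forces $\hat E=E^*$.
\end{proof}

With population tests, the additional hypothesis says only that pairs in $E^*$ never appear independent or invariant. For pairs involving an intervention node, this is the analogue of the direct $\cI$-faithfulness of Squires et al.\ (2020). Theorem~\ref{thm:robust} concerns adjacencies and effective targets only, and gives no guarantee for orientations.

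\section{FEEDBACK}

\subsection{Models faithful to $\sigma$-separation}

Nonlinear models with cycles are commonly described by $\sigma$-separation. The $\sigma$-separations of a directed graph are the d-separations of a DAG on the same nodes (Mooij and Claassen, 2020, building on Spirtes, 1995). To obtain this DAG, replace each strongly connected component by a complete DAG, and let each outside parent of the component point to all of its nodes. The intervention nodes remain sources. Hence Theorem~\ref{thm:consistent} also holds for cyclic models whose independences and invariances are exactly those given by $\sigma$-separation, with effective targets and equivalence defined by that criterion.

\subsection{Linear models}

Linear cyclic models satisfy the stronger d-separation criterion, and generic Gaussian parameters give no other independences (Spirtes, 1995). This also covers mean-shift interventions, by treating $\zeta_k$ as an additional Gaussian source. In this subsection $\cD$ may have cycles, and tests are answered according to d-separation. The \emph{degree} of a model is the maximum degree of the graph $(V,E^*)$.

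Confounding and feedback are each tractable alone. In either case Markov equivalence can be decided in polynomial time (Ali et al., 2009; Richardson, 1996b), and bounded-degree models can be learned with polynomially many tests (Claassen et al., 2013; Richardson, 1996a). For the two together there is a sound algorithm (Strobl, 2019) and a complete one based on satisfiability solving (Hyttinen et al., 2013). The next theorem shows that the combination is intrinsically harder.

\begin{thm}\label{thm:hard}
Consider directed graphs with cycles and latent nodes under d-separation.
\begin{enumerate}
\item[(a)] For each $m\ge1$ there is a family of models with $p=6m+7$, one experiment and degree at most $17$, all with the same targets, the same $E^*$ and the same ancestor relation on $V$, with the following property. Any algorithm that identifies the $\cI$-Markov equivalence class of each member with probability at least $2/3$ needs at least $2^m/3$ tests in the worst case.
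\item[(b)] It is coNP-complete to decide whether two target sets for a given graph yield $\cI$-Markov equivalent models. It is also coNP-complete to decide whether two graphs have the same d-separations among their observed nodes. Hardness holds for degree at most $29$ and strongly connected components of size at most $3$.
\end{enumerate}
\end{thm}

The proof is in Supplementary Material~\ref{app:hard}. Part (a) rules out any method that determines the class from an ordering and polynomially many tests, even if it is handed the true ordering. Mogensen (2023) proved a coNP-completeness result analogous to (b) for the different separation criterion of local independence graphs.

\section{DISCUSSION}

We have extended the consistency guarantee of UT-IGSP to DAGs with latent confounders and selection bias. The score and the tests are unchanged. What changes is the search space, which consists of ancestral graphs whose missing edges are certified one at a time. The guarantee also covers feedback under $\sigma$-separation. For linear feedback combined with confounding, an ordering and polynomially many tests do not determine the equivalence class.

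Our results are theoretical, and we have not evaluated the algorithm on data. In practice the search depth will have to be limited, so it would be useful to know what depth suffices on typical networks. A second question is whether Theorem~\ref{thm:robust} can be extended from adjacencies and targets to edge orientations.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ali, R.~A., Richardson, T.~S., and Spirtes, P. (2009). Markov equivalence for ancestral graphs. \emph{Annals of Statistics} 37.

Angluin, D. (1988). Queries and concept learning. \emph{Machine Learning} 2.

Bernstein, D.~I., Saeed, B., Squires, C., and Uhler, C. (2020). Ordering-based causal structure learning in the presence of latent variables. \emph{AISTATS}.

Chickering, D.~M. (2002). Optimal structure identification with greedy search. \emph{JMLR} 3.

Claassen, T. and Bucur, I.~G. (2022). Greedy equivalence search in the presence of latent confounders. \emph{UAI}.

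Claassen, T., Mooij, J.~M., and Heskes, T. (2013). Learning sparse causal models is not NP-hard. \emph{UAI}.

Dong, X. et al. (2025). Score-based greedy search for structure identification of partially observed linear causal models. arXiv:2510.04378.

Gabow, H.~N., Maheshwari, S.~N., and Osterweil, L.~J. (1976). On two problems in the generation of program test paths. \emph{IEEE Transactions on Software Engineering} 2.

Hu, Z. and Evans, R.~J. (2024). A fast score-based search algorithm for maximal ancestral graphs using entropy. arXiv:2402.04777.

Hyttinen, A., Hoyer, P.~O., Eberhardt, F., and J\"arvisalo, M. (2013). Discovering cyclic causal models with latent variables: a general SAT-based procedure. \emph{UAI}.

Jaber, A., Kocaoglu, M., Shanmugam, K., and Bareinboim, E. (2020). Causal discovery from soft interventions with unknown targets: characterization and learning. \emph{NeurIPS}.

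Lauritzen, S.~L. (1996). \emph{Graphical Models}. Oxford University Press.

Mogensen, S.~W. (2023). Weak equivalence of local independence graphs. arXiv preprint.

Mokhtarian, E., Khorasani, M., Etesami, J., and Kiyavash, N. (2023). Novel ordering-based approaches for causal structure learning in the presence of unobserved variables. \emph{AAAI}.

Mooij, J.~M. and Claassen, T. (2020). Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. \emph{UAI}.

Mooij, J.~M., Magliacane, S., and Claassen, T. (2020). Joint causal inference from multiple contexts. \emph{JMLR} 21.

Ogarrio, J.~M., Spirtes, P., and Ramsey, J. (2016). A hybrid causal search algorithm for latent variable models. \emph{PGM}.

Pearl, J. (1988). \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann.

Richardson, T. (1996a). A discovery algorithm for directed cyclic graphs. \emph{UAI}.

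Richardson, T. (1996b). A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. \emph{UAI}.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. \emph{Annals of Statistics} 30.

Sadeghi, K. (2017). Faithfulness of probability distributions and graphs. \emph{JMLR} 18.

Sadeghi, K. and Lauritzen, S. (2014). Markov properties for mixed graphs. \emph{Bernoulli} 20.

Solus, L., Wang, Y., and Uhler, C. (2021). Consistency guarantees for greedy permutation-based causal inference algorithms. \emph{Biometrika} 108.

Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. \emph{UAI}.

Spirtes, P., Glymour, C., and Scheines, R. (2000). \emph{Causation, Prediction, and Search}. MIT Press.

Spirtes, P. and Richardson, T. (1996). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. \emph{Sixth International Workshop on Artificial Intelligence and Statistics}.

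Squires, C., Wang, Y., and Uhler, C. (2020). Permutation-based causal structure learning with unknown intervention targets. \emph{UAI}.

Strobl, E.~V. (2019). A constraint-based algorithm for causal discovery with cycles, latent variables and selection bias. \emph{International Journal of Data Science and Analytics} 8.

Tian, J. (2005). Generating Markov equivalent maximal ancestral graphs by single edge replacement. \emph{UAI}.

Tian, J., Paz, A., and Pearl, J. (1998). Finding minimal d-separators. Technical report, UCLA.

Tovey, C.~A. (1984). A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics} 8.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. \emph{Artificial Intelligence} 172.

Zhang, J. and Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. \emph{UAI}.

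\endgroup

\appendix
\bigskip\noindent{\Large\textbf{Supplementary Material}}

\section{Ancestral graphs}\label{app:mag}

A mixed graph is \emph{ancestral} if it has no directed cycle, no directed path between the ends of a bidirected edge, and no arrowhead at an endpoint of an undirected edge. An interior node of a path is a \emph{collider} if both of its marks on the path are arrowheads. Two nodes are \emph{m-separated} by $C$ if every path between them has a noncollider in $C$, or a collider that is neither in $C$ nor an ancestor of $C$. An ancestral graph is \emph{maximal} if every nonadjacent pair is m-separated by some set. Two graphs are \emph{Markov equivalent} if they have the same m-separations.

An \emph{unshielded triple} is a two-edge path with nonadjacent ends. A path $\langle u,\dots,w,v\rangle$ with at least three edges is \emph{discriminating for $w$} if $u,v$ are nonadjacent and each node strictly between $u$ and $w$ is a collider and a parent of $v$.

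\paragraph{Fact 1} (Richardson and Spirtes, 2002). The graph $\cG^*$ is a MAG, and its m-separations are the statements $u\perp v\mid C$. Every MAG arises from a DAG in this way. Selection nodes are not needed if it has no undirected edges.

\paragraph{Fact 2} (Spirtes and Richardson, 1996; Zhang, 2008). Two MAGs are Markov equivalent exactly when they have the same adjacencies, the same unshielded colliders, and the same collider status of $w$ on every path that is discriminating for $w$ in both. Moreover, let $w$ be the middle node of an unshielded triple, or the node discriminated by a path, and let $C$ be any set separating the endpoints. Then $w$ is a collider there exactly when $w\notin C$.

\paragraph{Fact 3} (Zhang, 2008). From the adjacencies of a MAG and one separating set per nonadjacent pair, the FCI orientation rules compute the partial ancestral graph that represents its Markov equivalence class.

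\paragraph{Fact 4} Let $G$ and $H$ be ancestral graphs without undirected edges. If $H$ is maximal, then each of its nonadjacent pairs is m-separated in $H$ by the pair's other ancestors. In general, $H$ can be made maximal by adding bidirected edges, without changing its m-separations (Richardson and Spirtes, 2002). If $H$ is maximal and each of its nonadjacent pairs is m-separated in $G$ by the pair's other $H$-ancestors, then $H$ is an I-MAP of $G$ (Sadeghi and Lauritzen, 2014). Adding bidirected edges preserves ancestors, so this last implication also holds when $H$ is not maximal.

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We encode the problem of finding a path that avoids forbidden pairs (Gabow et al., 1976). The adversary in part (a) follows the one that Angluin (1988) used for monotone DNF formulas. There is no selection, and we omit the formal selection node.

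\subsection{Construction}

Let $N$ be an undirected graph with distinct vertices $\alpha,\omega$ and a list of forbidden pairs of vertices. Let $N'$ be a subgraph of $N$ on the same vertices. For each vertex $v$, create a \emph{block} $U_v=\{a_v,b_v,c_v\}$ of observed nodes, with all six directed edges among them. Create one more observed node $y$. A \emph{link} between two nodes is a latent source that has exactly those two children. Add the following links:
\begin{itemize}
\item between $a_v$ and $a_w$, and between $b_v$ and $b_w$, for each edge $vw$ of $N$;
\item between $c_v$ and $c_w$, for each edge $vw$ of $N'$;
\item between $a_v$ and $b_w$, for each forbidden pair $(v,w)$, listed in either order;
\item between $y$ and $b_\omega$, and between $y$ and $c_\omega$.
\end{itemize}
There is one intervention node $\zeta$. Its target set is $\{a_\alpha\}$ in the model $\cM_0(N')$ and $\{a_\alpha,c_\alpha\}$ in the model $\cM_1(N')$.

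Fix $N$ and the forbidden pairs. A \emph{query} asks whether two subsets of $V$ are d-separated by a third. Let $A$ be the set of ancestors in $V$ of the three subsets. It consists of the blocks indexed by some vertex set $W$, possibly $y$, and possibly $\zeta$, which is present whenever $\alpha\in W$. The sets $A$ and $W$ are the same in all these models.

\begin{lem}\label{lem:gadget}
Each query has the same answer in all the models $\cM_0(N')$. It has that answer in $\cM_1(N')$ as well, unless $N'[W]$ contains an $\alpha$--$\omega$ path and the component of $\alpha$ in $N[W]$ contains no forbidden pair.

Conversely, suppose that $W$ is the vertex set of an $\alpha$--$\omega$ path in $N'$ and contains no forbidden pair. Then $\zeta\perp y\mid\bigcup_{v\in W}U_v$ holds in $\cM_0(N')$ and fails in $\cM_1(N')$.
\end{lem}

\begin{proof}
A \emph{district} is a connected component of $A\setminus\{\zeta\}$ under the links. For a district $\Gamma$, let $\kappa(\Gamma)$ consist of all blocks that meet $\Gamma$, together with $y$ if $y\in\Gamma$, and with $\zeta$ if $\Gamma$ contains a target.

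In the moral graph, two latent nodes are adjacent exactly when they share a child in $A$. Consequently, two nodes of $A$ are joined by an edge, or by a path with only latent interior nodes, exactly when they lie in a common set $\kappa(\Gamma)$. Latent nodes are never conditioned on. So the query is answered by ordinary separation in the graph $M$ on $A$ that is the union of the cliques $\kappa(\Gamma)$.

Let $M^\circ$ be defined in the same way, from the districts formed by the $a$-nodes, the $b$-nodes and $y$ alone. This graph is the same in all the models. Now let $Q$ be a component of $N'[W]$, and write $a_Q,b_Q,c_Q$ for the corresponding sets of nodes. Each of these sets is connected by links.

If $\omega\notin Q$ or $y\notin A$, then $c_Q$ is a district. Its clique lies within the clique of the district containing $a_Q$, because $a_\alpha$ is a target whenever $c_\alpha$ is. So it adds nothing to $M^\circ$.

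If $\omega\in Q$ and $y\in A$, then $c_Q$ joins the district of $y$, which already contains $b_Q$. It adds no block to that clique. It can add $\zeta$ only in $\cM_1(N')$, and only if $\alpha\in Q$. In that case, let $R\supseteq Q$ be the component of $\alpha$ in $N[W]$. If $R$ contains a forbidden pair, then $a_R$, $b_R$ and $y$ are already connected by links, so the clique already contains $\zeta$. Thus $M=M^\circ$ outside the stated exception.

For the converse, $A$ consists of $\zeta$, $y$ and the conditioning set, so separation means that $\zeta$ and $y$ are nonadjacent in $M$. The districts are $a_W$ and $b_W\cup c_W\cup\{y\}$. The second contains a target in $\cM_1(N')$ and none in $\cM_0(N')$.
\end{proof}

The description of $M$ also bounds the degree. Nodes in distinct blocks $U_v,U_w$ are separated by the empty set unless $v,w$ are adjacent in $N$ or form a forbidden pair. Likewise, $\zeta$ is separable from everything outside $U_\alpha$, and $y$ from everything outside $U_\omega$. Each remaining pair lies in a common clique of $M^\circ$ whenever it lies in $A$, so it is inseparable. Hence $E^*$ is the same in all the models.

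\subsection{The lower bound on tests}

Let $N$ have layers $\{\alpha\},\{v_1^0,v_1^1\},\dots,\{v_m^0,v_m^1\},\{\omega\}$, with all edges between consecutive layers. Forbid each pair $\{v_j^0,v_j^1\}$. Then $p=3(2m+2)+1=6m+7$, and the degree is at most $2+3\cdot5=17$.

For $\tau\in\{0,1\}^m$, let $N_\tau$ have only the edges of the path $\alpha,v_1^{\tau_1},\dots,v_m^{\tau_m},\omega$. Let $N_\emptyset$ have no edges. The family consists of $\cM_1(N_\emptyset)$ and all the models $\cM_1(N_\tau)$. They share their targets, their ancestor relation on $V$, and $E^*$.

By Lemma~\ref{lem:gadget}, a testable statement distinguishes each $\cM_1(N_\tau)$ from $\cM_1(N_\emptyset)$. For any query that does so, $W$ contains the path of $N_\tau$. It contains no other vertex, since such a vertex would be adjacent to the path and would complete a forbidden pair. So each query distinguishes at most one $\tau$.

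Run an algorithm that makes at most $q$ queries on $\cM_1(N_\emptyset)$. For some $\tau$, it asks a query distinguishing $\tau$ with probability at most $q/2^m$. Until it does, its runs on the two models agree. Success with probability $2/3$ on both therefore requires $q/2^m\ge1/3$. This proves (a).

\subsection{coNP-completeness}

Both problems are in coNP, since a distinguishing query can be checked in polynomial time.

Satisfiability is NP-complete for formulas with three distinct variables per clause and at most four occurrences of each variable (Tovey, 1984). Given such a formula, let $N$ have one layer per clause, with a vertex for each of its three literal occurrences. Place these layers between $\{\alpha\}$ and $\{\omega\}$, and include all edges between consecutive layers. Forbid each pair of complementary occurrences.

Every $\alpha$--$\omega$ path meets every layer, so a path without a forbidden pair gives a satisfying assignment. Conversely, a satisfying assignment gives such a path, by choosing one true literal in each clause. By Lemma~\ref{lem:gadget}, $\cM_0(N)$ and $\cM_1(N)$ agree on all queries if the formula is unsatisfiable, and disagree on a testable query otherwise.

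The two models have the same graph and differ in one target. Their degree is at most $2+3(6+3)=29$, and their nontrivial strongly connected components are the blocks. Regarding $\zeta$ as an ordinary observed node gives two graphs that differ in one edge and have the same observed d-separations exactly when the formula is unsatisfiable. This proves (b). \qed

\end{document}
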